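# Beyond strict sub-additivity. A logarithmic threshold for the bound states of the Choquard–Pekar equation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** — We study the Choquard–Pekar equation in $\mathbb R^3$ with prescribed mass and a potential $V\in L^p+L^q$, $3/2\le p,q<\infty$, mainly when $V$ is repulsive and the energy has no minimum. Let $V\ge0$ satisfy $V>0$, $x\cdot\nabla V\le -aV$ and $|x||\nabla V|\le bV$ for large $|x|$, with $a,b>0$. No symmetry is assumed. We prove that bound states ($H^1$ solutions with multiplier $\theta\ge0$) of arbitrarily small mass exist if and only if $\liminf_{|x|\to\infty}|x|V(x)/\log|x|=0$, and that they may then be taken positive. We also prove that every mass carries a positive solution when $V=o(1/|x|)$, whatever the sign and size of $V$. Every mass carries infinitely many complex bound states when $V$ is axially symmetric, even along the axis, and $V^+=o(\log|x|/|x|)$.

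**RÉSUMÉ.** — Pour un potentiel positif à décroissance régulière, sans hypothèse de symétrie, l'équation de Choquard–Pekar a des états liés de masse arbitrairement petite si et seulement si $\liminf |x|V(x)/\log|x|=0$. Si $V=o(1/|x|)$, elle a une solution positive pour toute masse.

*Key-words:* Concentration-compactness, Choquard–Pekar equation, prescribed mass, non-existence, configuration spaces.

*AMS Classification:* 35J61, 35Q55, 58E05.

## INTRODUCTION

One of the first applications of the concentration-compactness principle [14] was the minimization of

$$\mathcal E(u)=\frac12\int_{\mathbb R^3}\big(|\nabla u|^2+V|u|^2\big)-\frac14D(u),\qquad D(u)=\iint\frac{|u(x)|^2|u(y)|^2}{|x-y|}\,dx\,dy,\tag{1}$$

at fixed mass $\lambda$. As in [14], we always assume

$$V\in L^p(\mathbb R^3)+L^q(\mathbb R^3),\qquad 3/2\le p,q<\infty.\tag{2}$$

The Euler equation is

$$-\Delta u+Vu+\theta u=\phi_uu,\qquad \phi_u=|u|^2*|x|^{-1},\qquad\int|u|^2=\lambda .\tag{3}$$

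A *bound state* is a solution $u\in H^1(\mathbb R^3;\mathbb C)$ for some $\theta\ge0$. A *positive solution* is a bound state with $u\ge0$.

Lions showed that strict sub-additivity gives a minimum, and that there is no minimum when $V\ge0$, $V\not\equiv0$. This leaves open the question behind the minimization problem: *for which potentials can (3) be solved at all?*

When $\theta$ is fixed and the mass is free, solutions above the infimum were found for local equations by Benci and Cerami [5], Bahri and Li [2], and Bahri and Lions [3]. Maia, Pellacci and Schiera [17] treated Choquard equations; see also the survey [18]. These results assume smallness or a rate of decay. With prescribed mass, the results for repulsive potentials that we know assume smallness or symmetry; see [4], [6] for local equations and [12] for radial Choquard problems. We know of no earlier result deciding whether a rate of decay is needed in (3).

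We show that it is needed, and we find it. Call $V$ *regular at infinity* if there are $a,b>0$ such that, for large $|x|$, $V$ is $C^1$ and

$$V>0,\qquad x\cdot\nabla V\le-aV,\qquad|x||\nabla V|\le bV.\tag{4}$$

**MAIN THEOREM.** — *Let $V\ge0$ satisfy (2) and be regular at infinity. The following are equivalent:*

*i) equation (3) has positive solutions of arbitrarily small mass;*

*ii) equation (3) has bound states of arbitrarily small mass;*

*iii) $\displaystyle\liminf_{|x|\to\infty}\frac{|x|\,V(x)}{\log|x|}=0$.*

Thus the threshold is not the Coulomb rate. A repulsion $Z/|x|$, however strong, leaves positive solutions of arbitrarily small mass. The potential $\log(e+|x|)/(1+|x|)$ leaves no bound state of small mass, symmetric or not.

Two further results give *every* mass. Theorem II.1 gives a positive solution when $V=o(1/|x|)$, with no condition on the sign, size, symmetry or derivatives of $V$. Theorem IV.2 reaches the logarithmic threshold for axially symmetric potentials that are even along the axis. For non-symmetric potentials between $1/|x|$ and $\log|x|/|x|$ we obtain arbitrarily small masses, but we do not prove that every mass occurs.

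Section I contains the common tools. In section II, dichotomy is excluded above the infimum by a one-sided Łojasiewicz inequality. Section III proves non-existence through a virial identity whose vector field is locally constant wherever the solution concentrates. Section IV proves existence up to the threshold. It uses a homology class carried by bumps on circles, and a continuation in the mass.

Several ideas come from earlier work. The two-bump test is from [2]. The use of long-range attraction against loss of compactness in min-max theory goes back to Taubes [21]. Spaces of weighted points were used in [1], [9], and rings of bumps in [22]. The cycles of section IV are classical in the mod 2 homology of braid groups [11]. Local virial identities were used to separate bumps in [7].

## I. THE GENERAL FRAMEWORK

### I.1. The problem at infinity.

Let $\mathcal E^\infty$ be the energy with $V=0$. At mass one it has a positive radial minimizer $Q$, with energy $I<0$. The function $Q$ and its gradient decay exponentially, and $\|\nabla Q\|_2^2=2|I|$, $D(Q)=8|I|$ [13].

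The function $Q_m=m^2Q(m\,\cdot)$ has mass $m$ and energy $m^3I$. Hence $\mathcal E^\infty(w)\ge I\|w\|_2^6$ for all $w$. For $V=0$ and $\theta>0$, every nonzero solution $w\ge0$ in $H^1$ is a translate of $Q_m$, with $m$ determined by $\theta$ [13], [16]. We put
$$e_k=I/k^2 .$$
This is the energy of $k$ equal bumps of total mass one, infinitely far apart.

By Hardy's inequality, $\|\phi_u\|_\infty\le2\|u\|_2\|\nabla u\|_2$, and $u\mapsto\phi_u$ is continuous from $H^1$ to $C_0$. By (2), multiplication by $V$ is compact from $H^1$ to $H^{-1}$. At fixed mass, the sublevel sets of $\mathcal E$ are bounded in $H^1$.

The map $v\mapsto\mu^2v(\mu\,\cdot)$ takes solutions of mass $m$ for the potential
$$V_\mu=\mu^{-2}V(\cdot/\mu)$$
to solutions of mass $\mu m$ for $V$. We may therefore normalize the mass, and we set
$$K^+=\{u\in H^1: u\ge0,\ \|u\|_2=1\},\qquad X^c=\{u\in K^+:\mathcal E(u)<c\},\qquad \bar V(r)=\operatorname*{ess\,sup}_{|x|\ge r}V .$$

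REMARK I.1. — Here is the heuristic reason for the logarithm. A unit mass spread over a sphere of radius $R$ has Coulomb energy of order $1/R$. On a ring of radius $R$ and thickness $\sqrt R$, the Coulomb energy is of order $\log R/R$, while the kinetic energy is only of order $1/R$. So rings resist a stronger repulsion than spheres.

### I.2. Splitting, and a gradient flow.

**LEMMA I.1.** — *Let $u_n\in K^+$ satisfy $\mathcal E(u_n)\to c<0$ and $\mathcal E'(u_n)+\theta_nu_n\to0$ in $H^{-1}$. Along a subsequence, $\theta_n\to\theta>0$ and*
$$u_n-u^0-\sum_{j=1}^JQ_m(\cdot-y_n^j)\to0\quad\text{in }H^1 .$$
*Here $J\ge0$, $|y^j_n|\to\infty$, and $|y_n^i-y_n^j|\to\infty$ for $i\ne j$. The function $u^0\ge0$ solves the equation in (3) with multiplier $\theta$. Moreover $1=\|u^0\|_2^2+Jm$ and $c=\mathcal E(u^0)+Jm^3I$. In particular $c=e_J$ if $u^0=0$.*

*Proof.* — This is the standard argument of [5], [3]. Testing with $u_n$ gives $\theta_n=\frac12D(u_n)-2c+o(1)$, so we may assume $\theta_n\to\theta>0$. Let $u^0$ be the weak limit of $u_n$.

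If $u_n(\cdot+y_n)\rightharpoonup w$, then $\phi_{u_n}(\cdot+y_n)\to\phi_w$ locally uniformly. Hence $u^0$ is a solution. If $|y_n|\to\infty$, then $w$ is zero or a translate of $Q_m$. We extract such bumps one at a time, and the process stops because each has mass $m$.

All translates of the final remainder $r_n$ tend weakly to zero. So $r_n\to0$ in $L^{12/5}$ by the vanishing lemma [15]. Testing the equation with $r_n$ gives $\|\nabla r_n\|_2^2+\theta\|r_n\|_2^2\to0$. ∎

**LEMMA I.2.** — *There are an equivalent norm $\|\cdot\|_A$ on $H^1$ and a continuous semiflow on $X^0$ along which*
$$\frac d{dt}\mathcal E(u)=-\|\dot u\|_A^2,\qquad\|\mathcal E'(u)+\theta(u)u\|_{H^{-1}}\le C\|\dot u\|_A$$
*for some real $\theta(u)$.*

*Suppose (3) has no positive solution of mass at most one, and let $e_k<c\le c'\le e_{k+1}$. Then the flow carries every compact subset of $X^{c'}$ into $X^c$ in finite time. In particular the inclusion $X^c\subset X^{c'}$ induces isomorphisms in singular homology.*

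*Proof.* — Choose $M$ so large that $A=-\Delta+V+M$ defines an equivalent norm and $A\ge1+\sup_{X^0}\|\phi_u\|_\infty$. Consider
$$\dot u=-u+A^{-1}[(\phi_u+\beta(u))u],\qquad\beta(u)=\frac{1-(A^{-1}u,\phi_uu)}{(A^{-1}u,u)} .$$
Then $(\dot u,u)=0$ and $-A\dot u=\mathcal E'(u)+(M-\beta)u$. This gives the two relations. The vector field is smooth, and it is bounded where the energy is negative, so the flow is global. The choice of $M$ gives $\beta>0$. Since $A^{-1}$ preserves positivity, so does the flow.

Every trajectory contains a sequence as in Lemma I.1. Under the last assumption $u^0=0$, so the energy tends to some $e_J$. The conclusion follows because the energy is continuous and decreases along the flow. ∎

### I.3. Trial functions.

Fix a smooth radial cut-off $0\le\chi\le1$, equal to $1$ on $B_{1/2}$ and supported in $B_1$. For $\ell\ge k$, let $q_\ell$ be the positive multiple of $\chi(\cdot/\ell)Q_{1/k}$ with mass $1/k$. Given weights $t_i\ge0$ of sum one, and $k$ points with $|x_i-x_j|\ge2\ell$, set
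$$U=\sum_{i=1}^k(kt_i)^{1/2}q_\ell(\cdot-x_i)\in K^+ .$$
Newton's theorem and the values of $\|\nabla Q\|_2$ and $D(Q)$ give

$$\mathcal E^\infty(U)\le e_k-\frac{2|I|}k\sum_i\Big(t_i-\frac1k\Big)^2-\frac12\sum_{i<j}\frac{t_it_j}{|x_i-x_j|}+Ce^{-\kappa\ell/k}.\tag{5}$$

The last term is the error of truncation. The constants $C,\kappa>0$ are universal.

## II. POTENTIALS WEAKER THAN COULOMB

### II.1. Main result.

**THEOREM II.1.** — *Assume (2) and $|x|V(x)\to0$ as $|x|\to\infty$. For every $\lambda>0$, equation (3) has a positive solution of mass $\lambda$, with energy less than $\lambda^3I/4$.*

REMARK II.1. — This covers all potentials $\sum z_i/|x-x_i|$ with $\sum z_i=0$, and all compactly supported potentials in $L^{3/2}$.

REMARK II.2. — At fixed $\theta$, a nonzero weak limit is already a solution. Here it may have the wrong mass, and nothing is known about the energies of such limits. The next lemma replaces strict sub-additivity. It says that a splitting which leaves mass behind can only be approached from below, up to an error controlled by the gradient.

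### II.2. A one-sided Łojasiewicz inequality.

**LEMMA II.1.** — *Assume $|x|V\to0$. In Lemma I.1, suppose $u^0\ne0$ and $J\ge1$. Put $g_n=\|\mathcal E'(u_n)+\theta_nu_n\|_{H^{-1}}$. There are $\gamma,C>0$ such that*
$$\mathcal E(u_n)\le c+Cg_n^{1+\gamma}\quad\text{for large }n.$$

*Proof.* — We drop the index $n$, except on $u_n$ and $\theta_n$. Put $y^0=0$, $d=\min_{i\ne j}|y^i-y^j|$ and $\varrho(x)=\min_j|x-y^j|$.

*Step 1: Decay away from the centres.* There is a fixed $R_0$ such that $V+\theta_n-\phi_{u_n}\ge\theta/2$ on $\{\varrho\ge R_0\}$ for large $n$. Let $h(r)=\|u_n\|^2_{H^1(\varrho>r)}$. For $r\ge R_0$, test the equation with $\zeta^2u_n$, where $\zeta=\min(1,(\varrho-r)_+)$. This gives
$$h(r+1)\le C\big(h(r)-h(r+1)\big)+Cg^2 .$$
By iteration, $h(r)\le C(e^{-\kappa' r}+g^2)$ for some $\kappa'>0$.

*Step 2: Decoupling.* Set $v^j=\chi(4\,\cdot/d)\,u_n(\cdot+y^j)$ and $\tilde u=\sum_{j=0}^Jv^j(\cdot-y^j)$. Then $v=(v^0,\dots,v^J)$ tends to $(u^0,Q_m,\dots,Q_m)$ in $H^1$. By Step 1, $\|u_n-\tilde u\|_{H^1}\le C(g+d^{-1})$.

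For $\mathcal A(u)=\mathcal E(u)+\frac{\theta_n}2(\|u\|_2^2-1)$, Taylor's formula gives
$$\mathcal E(u_n)=\mathcal A(\tilde u)+O(g^2+d^{-2}),\qquad\|\mathcal A'(\tilde u)\|_{H^{-1}}\le C(g+d^{-1}).$$

Introduce the decoupled functional, with the multiplier as a variable:
$$\mathcal L(v,\tau)=\mathcal E(v^0)+\sum_{j\ge1}\mathcal E^\infty(v^j)+\frac\tau2\Big(\sum_{j\ge0}\|v^j\|_2^2-1\Big).$$
The pieces are at least $d/2$ apart. So the potential that one piece creates on another is $O(1/d)$. On the pieces with $j\ge1$ we have $V=o(1/d)$. Localizing $\mathcal A'(\tilde u)$ around each piece, and using the bound on $u_n-\tilde u$ for the derivative in $\tau$, we obtain
$$\|\mathcal L'(v,\theta_n)\|\le C(g+d^{-1}).$$

The difference $\mathcal A(\tilde u)-\mathcal L(v,\theta_n)$ is the sum of $V$-terms of size $o(1/d)$ and of negative Coulomb interactions. The two closest pieces have masses bounded below. Hence, for some $c_1>0$,
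$$\mathcal A(\tilde u)\le\mathcal L(v,\theta_n)-c_1/d .$$

*Step 3: Conclusion.* The functional $\mathcal L$ is a continuous polynomial on $(H^1)^{J+1}\times\mathbb R$. The point $(u^0,Q_m,\dots,Q_m,\theta)$ is critical, with value $c$. Since $\theta>0$, the Hessian there is a compact perturbation of an isomorphism.

The Łojasiewicz–Simon inequality [19], [10] holds at any critical point of an analytic function whose Hessian is Fredholm of index zero. It gives $\gamma\in(0,1]$ such that $|\mathcal L-c|\le C\|\mathcal L'\|^{1+\gamma}$ near this point. Therefore
$$\mathcal E(u_n)-c\le Cg^{1+\gamma}+Cd^{-1-\gamma}-c_1/d ,$$
and the last term absorbs the one before it. ∎

### II.3. Proof of Theorem II.1.

By scaling, take $\lambda=1$. Suppose there is no positive solution of mass one with energy less than $I/4$.

*Step 1: Every trajectory in $X^{I/4}$ has limit energy $I$.* Let $c$ be its limit energy. Put $e(t)=\mathcal E(u(t))-c>0$ and $g(t)=\|\dot u\|_A$, so that $e'=-g^2$.

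Suppose that $g\ge e^\sigma$ for large $t$, with some $\sigma<1$. Then $-(e^{1-\sigma})'\ge(1-\sigma)g$. The trajectory has finite length and converges to a solution, which is excluded.

So there are $t_n\to\infty$ with $g(t_n)<e(t_n)^{1-1/n}$. Apply Lemma I.1 to $u(t_n)$. We have $J\ge1$, since otherwise $u^0$ is a solution of mass one. If $u^0\neq0$, Lemma II.1 gives $e(t_n)\le Ce(t_n)^{(1-1/n)(1+\gamma)}$, which is impossible. Thus $c=e_J<I/4$, and $c=I$.

It follows that, for every $\delta>0$, the flow carries compact subsets of $X^{I/4}$ into $X^{I+\delta}$.

*Step 2: A sphere that cannot be contracted near the infimum.* There is no minimizer. By [14, section III.2], the infimum is then $I$. Moreover, along a subsequence, every minimizing sequence in $K^+$ has the form $Q(\cdot-y_n)+o(1)$ with $|y_n|\to\infty$.

Let $b(u)$ be the barycentre of $(\phi_u-\frac12\phi_Q(0))_+$. For small $\delta$, the map $b$ is therefore defined, continuous and nonzero on $X^{I+\delta}$. Also $b(Q(\cdot-y))=y$.

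For large $R$, the map $S^2\ni\omega\mapsto Q(\cdot-2R\omega)$ takes values in $X^{I+\delta}$. It is not null-homotopic there, as composition with $b$ shows. By Step 1, it is not null-homotopic in $X^{I/4}$.

*Step 3: Contracting the sphere.* First deform $Q$ through $s^{3/2}Q(s\,\cdot)$, with $s$ going from $1$ to $1/2$. Along this path $\mathcal E^\infty=(2s-s^2)I\le\frac34I$, and the end point is $\sqrt2\,Q_{1/2}$. Join this point to the nearby function $\sqrt2\,q_\ell$, with $k=2$ and $\ell=R/2$, by a normalized segment. All these functions are centred at $2R\omega$, so their $V$-energy tends to zero uniformly as $R\to\infty$.

Next use $U$ with $x_1=2R\omega$ and a fixed point $x_2$ with $|x_2|=R$. Let $t_2$ go from $0$ to $1$. Since $R\le|x_1-x_2|\le3R$, inequality (5) gives, for large $R$,
$$\mathcal E(U)\le\frac I4-|I|\Big(\frac12-2t_1t_2\Big)-\frac{t_1t_2}{6R}+\frac12\bar V(R/2)+Ce^{-\kappa R/4}\le\frac I4-\frac1{24R}+o\Big(\frac1R\Big).$$
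The final map does not depend on $\omega$. This contradicts Step 2. ∎

## III. NON-EXISTENCE

### III.1. Main result.

**THEOREM III.1.** — *Let $V\ge0$ satisfy (2) and be regular at infinity. Assume*
$$\liminf_{|x|\to\infty}|x|V(x)/\log|x|>0 .$$
*Then there is $\lambda_0>0$ such that (3) has no bound state of mass $\lambda\in(0,\lambda_0)$.*

REMARK III.1. — The restriction $\theta\ge0$ is often automatic. When $|x||\nabla V|\le bV$ on $\mathbb R^3\setminus\{0\}$, every $H^1$ solution satisfies the virial identity

$$2\|\nabla u\|_2^2=\tfrac12D(u)+\int x\cdot\nabla V\,|u|^2 .\tag{6}$$

Hence $\theta\lambda=3\|\nabla u\|_2^2-\int(V+2x\cdot\nabla V)|u|^2$, which is positive if $x\cdot\nabla V\le-V/2$. For instance, if $V=|x|^{-s}$ with $1/2\le s<1$, there is no $H^1$ solution of small mass for any real $\theta$.

### III.2. Proof of Theorem III.1.

Choose $c_0>0$ with $V\ge c_0\log|x|/|x|$ for large $|x|$. We fix a small $\varepsilon$ depending on $a,b$. We then take $N$ large, $L$ large, and $\lambda$ small, in this order. The constants $C$ depend only on $V$.

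Let $u$ be a bound state of mass $\lambda$, and write $\rho=|u|^2dx$ and $\phi=\phi_u$. Testing (3) with $u$ gives $\|\nabla u\|_2^2\le\lambda\|\phi\|_\infty$. By Hardy's inequality, $\|\phi\|_\infty\le4\lambda^2$. Testing with $\zeta^2u$, for a Lipschitz cut-off $\zeta$, gives

$$\int|\nabla(\zeta u)|^2+V\zeta^2|u|^2\le\int\phi\,\zeta^2|u|^2+\int|\nabla\zeta|^2|u|^2 .\tag{7}$$

*Step 1: Choice of a scale.* Put $m(r)=\int_{r<|x|<2r}V\,d\rho$. Take $\zeta=1$ on $B_{32L}$, with $\zeta=0$ outside $B_{64L}$ and $|\nabla\zeta|\le1/(32L)$. For small $\lambda$ we have $\phi\le1/(8|x|^2)$ on $B_{64L}$. Since $|x|^2V\to\infty$, Hardy's inequality and (7) yield
$$\tfrac12\int|\nabla(\zeta u)|^2+\int_{B_{32L}}V\,d\rho\le\tfrac12m(32L).$$
So the function $m$ is not identically zero on $[L,\infty)$. Its maximum there is attained at some $R>16L$. From now on write $m=m(R)>0$.

Let $\Omega=\{R/8\le|x|\le8R\}$, and let $v$ be the value of $V$ at some point with $|x|=R$. By (4), $V$ is comparable to $v$ on $\Omega$. Thus

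$$v\,\rho(\Omega)\le Cm,\qquad c_0\log R/R\le v\le1 .\tag{8}$$

*Step 2: The heavy points are few.* Set
$$w=(N/v)^{1/2},\qquad\eta=\frac v{N^2\log R}.$$
For large $L$ we have $1\le w\le R/10$. Call $x$ *heavy* if $\rho(B(x,r))>\eta r$ for some $r\ge w$, and *light* otherwise. Let $H$ be the set of heavy points.

By Vitali's lemma, $H$ is covered by finitely many balls $B(x_i,r_i)$ with
$$r_i\ge w,\qquad\sum r_i\le5\lambda/\eta\le5\lambda N^2R/c_0 .$$
If $z$ is light and $\lambda\le c_0/N^2$, then

$$\int\frac{d\rho(y)}{\max(|y-z|,w)}=\int_w^\infty\frac{\rho(B(z,r))}{r^2}\,dr\le\eta\log R+\frac\lambda R\le\frac{2v}{N^2}.\tag{9}$$

*Step 3: There is little energy away from $H$.* Choose $0\le\zeta\le1$, supported in $\Omega\cap\{\operatorname{dist}(\cdot,H)\ge w\}$, with $|\nabla\zeta|\le C/w$. Require $\zeta=1$ where $R/4\le|x|\le6R$ and $\operatorname{dist}(x,H)\ge2w$. Put $f=\zeta u$.

Split $\int\phi|f|^2$ according to whether $|x-y|\ge w$ or not. By (9) and (8), the first part is at most $Cm/N^2$. For the second part, the local Hardy inequality gives
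$$\int d\rho(y)\int_{B(y,w)}\frac{|f(x)|^2}{|x-y|}\,dx\le Cw\int\big(|\nabla f|^2+w^{-2}|f|^2\big)\,\rho(B(x,w))\,dx .$$
On the support of $\zeta$ we have $w\,\rho(B(x,w))\le\eta w^2\le1/N$. Therefore
$$\int\phi|f|^2\le\frac CN\int|\nabla f|^2+\frac{Cm}{N^2}.$$
Also $w^{-2}\rho(\Omega)\le Cm/N$ by (8). For large $N$, inequality (7) now gives

$$\int|\nabla f|^2+\int\phi|f|^2+w^{-2}\rho(\Omega)\le\frac{Cm}N.\tag{10}$$

*Step 4: A dilation that does not deform the heavy set.* For $l=1,2,3$, let $F_l\subset\mathbb R$ be the projection of $\bigcup_iB(x_i,r_i+5w)$ on the $l$-th axis. For small $\lambda$,
$$|F_l|\le12\sum r_i\le\varepsilon R .$$
Let $\psi_l$ be the convolution of $\mathbf 1_{\mathbb R\setminus F_l}$ with a mollifier at scale $w$, supported in $[-w,w]$. Define $P:\mathbb R^3\to\mathbb R^3$ by $P_l(x)=\int_0^{x_l}\psi_l$. Then $|P(x)-x|\le2\varepsilon R$, and $DP=0$ on the open set $G=\{\operatorname{dist}(\cdot,H)<4w\}$.

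Take a smooth $0\le\xi\le1$, equal to $1$ on $[1/2,3]$ and supported in $[2/5,4]$. Set
$$Y=\xi(|P|/R)\,P .$$
The field $Y$ is supported in $\{R/3\le|x|\le5R\}$. It is locally constant on $G$, and $|D^jY|\le Cw^{1-j}$ for $j=1,2,3$. With $\varepsilon=\min(1/100,a/(12b))$, assumption (4) gives

$$-\int Y\cdot\nabla V\,d\rho\ge(a-6b\varepsilon)\int\xi(|P|/R)\,V\,d\rho\ge\frac a2\,m .\tag{11}$$

*Step 5: Conclusion.* The solution is locally $H^2$ on $\Omega$. Multiply (3) by $Y\cdot\nabla\bar u+\frac12(\operatorname{div}Y)\bar u$ and take real parts:
$$-\int Y\cdot\nabla V\,d\rho=\frac12\iint\frac{(Y(x)-Y(y))\cdot(x-y)}{|x-y|^3}\,d\rho\,d\rho-2\operatorname{Re}\sum_{i,j}\int\partial_iY_j\,\partial_i\bar u\,\partial_ju+\frac12\int\Delta(\operatorname{div}Y)\,d\rho .$$
We have $\zeta=1$ near the support of $DY$. So the last two terms are $O(m/N)$ by (10).

The double integral is at most
$$C\int_{\operatorname{supp}Y}\Psi\,d\rho,\qquad\Psi(x)=\int_{Y(y)\ne Y(x)}\frac{d\rho(y)}{|x-y|}.$$
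Let $x\in\operatorname{supp}Y$. If $\operatorname{dist}(x,H)\ge2w$, then $\Psi(x)\le\phi(x)\zeta(x)^2$.

Otherwise, let $z$ be a nearest point to $x$ in the complement of $G$, and put $s=|z-x|\ge2w$. The point $z$ is light, and $Y$ is constant on $B(x,s)$. For $|y-x|\ge s$ we have $\max(|y-z|,w)\le2|x-y|$. Hence $\Psi(x)\le4v/N^2$ by (9).

By (8) and (10), the double integral is also $O(m/N)$. Together with (11), this gives $am/2\le Cm/N$, which is false for large $N$. ∎

## IV. THE LOGARITHMIC THRESHOLD

### IV.1. Main results.

**THEOREM IV.1.** — *Let $V\ge0$ satisfy (2) and one of the following conditions:*

*a) $\liminf_{r\to\infty}r\bar V(r)=0$;*

*b) $|x|^2V(x)\to\infty$ as $|x|\to\infty$, and $\liminf_{r\to\infty}r\bar V(r)/\log r=0$.*

*Then (3) has positive solutions of arbitrarily small mass.*

*Proof of the Main Theorem.* — Clearly i) implies ii), and ii) implies iii) by Theorem III.1. By (4), $\bar V(|x|)\le CV(x)$ for large $|x|$. So iii) implies b) if $|x|^2V\to\infty$, and a) holds otherwise. ∎

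**THEOREM IV.2.** — *Let $V$ satisfy (2), with no condition of sign. Assume that $V$ is invariant under rotations about the $x_3$-axis and under $x_3\mapsto-x_3$, and that $V^+=o(\log|x|/|x|)$. Let $\lambda>0$. For every sufficiently large integer $n$, there is a bound state of mass $\lambda$ of the form $e^{in\varphi}w(r,x_3)$ in cylindrical coordinates.*

Combining this with Theorem III.1, we obtain:

**COROLLARY IV.1.** — *Let $V=(1+|x|)^{-s}\log^\beta(e+|x|)$ with $s>0$ and $\beta\in\mathbb R$. Every mass carries a bound state if and only if $s>1$, or $s=1$ and $\beta<1$.*

REMARK IV.1. — These solutions need not be radial even when $V$ is. Let $V=Z/|x|$, and let $u$ be a radial solution with mass $M(r)$ in $B_r$. Then (6) reads
$$2\|\nabla u\|_2^2=\int_0^\infty\big(\tfrac12M^2-ZM\big)\,r^{-2}\,dr ,$$
which forces $\lambda>2Z$. So all the solutions given by Theorems IV.1 and IV.2 with $\lambda\le2Z$ are non-radial. It also follows that the statement on radial minimizers recalled in [14, Remark III.2] needs some restriction on $V$.

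### IV.2. Proof of Theorem IV.1.

The hypotheses are invariant under $V\mapsto V_\mu$. So it suffices to reach a contradiction from the assumption that there is no positive solution of mass at most one.

In case a), Lemma I.2 replaces Step 1 of section II.3. Steps 2 and 3 of that section apply along a sequence $R\to\infty$ with $R\bar V(R/2)\to0$.

We now assume b). Write $\mathcal E_\mu$ and $X^c_\mu$ for the energy and sublevel sets associated with $V_\mu$. Lemma I.2 applies to every $V_\mu$ with $0<\mu\le1$. We shall build a homology class that vanishes for $\mu=1$, does not vanish for small $\mu$, and cannot change with $\mu$. Homology has coefficients in $\mathbb Z_2$.

For $u\in K^+$, let $\nu_u$ be the image of $u^2dx$ under $x\mapsto x/|x|$. We give the probability measures on $S^2$ the distance
$$\sup\Big\{\int f\,d(\nu-\nu'):\operatorname{Lip}f\le1\Big\},$$
for which they form a compact space. Put
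$$\Gamma(\nu)=I\sum_{\omega\in S^2}\nu(\{\omega\})^3 .$$

**LEMMA IV.1.** — *If $\mu_n\to0$, $u_n\in X^0_{\mu_n}$ and $\nu_{u_n}\to\nu$, then $\liminf\mathcal E_{\mu_n}(u_n)\ge\Gamma(\nu)$.*

*Proof.* — Since $V\ge0$, both $\|u_n\|_{H^1}$ and $\int V_{\mu_n}u_n^2$ are bounded. Since $|x|^2V\to\infty$, we have $V_{\mu_n}\to\infty$ locally uniformly on $\mathbb R^3\setminus\{0\}$. Hence $u_n\to0$ in $L^2_{\rm loc}$.

Let $\varepsilon>0$. Partition $S^2$ into finitely many cells $S_l$ with $\nu$-null boundaries, so small that $I\sum\nu(S_l)^3\ge\Gamma(\nu)-\varepsilon$. Choose smooth $0\le\chi_l\le1$, supported in the interiors of the cells, with $\int(1-\sum\chi_l^2)\,d\nu\le\varepsilon$. Set
$$w_l=(1-\chi(x))\,\chi_l(x/|x|)\,u_n .$$

The gradients of these cut-offs are $O(1/(1+|x|))$. So is $1/|x-y|$ when $x$ and $y$ lie in the supports of two different cut-offs. Since $u_n\to0$ in $L^2_{\rm loc}$, these contributions tend to zero. The discarded mass is at most $\varepsilon+o(1)$, and $\phi_{u_n}$ is bounded. Therefore
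$$\mathcal E_{\mu_n}(u_n)\ge\sum\mathcal E^\infty(w_l)-C\varepsilon-o(1)\ge I\sum\nu(S_l)^3-C\varepsilon-o(1).\qquad∎$$

*Step 1: Bumps on a circle.* Choose $R$ very large with $\bar V(R/2)\le10^{-4}\log R/R$. Let $k$ be the power of two in $[R^{1/10},2R^{1/10})$, and set
$$d=R^{1/2},\qquad\delta=\frac1{128k^2d}.$$
For large $R$,

$$\bar V(R/2)\le\delta,\qquad4\delta\le\frac{|I|}{8k^3}<e_{k+1}-e_k<e_k-e_{k-1}.\tag{12}$$

Let $\mathcal B$ be the manifold of probability measures $p=\sum_{i=1}^kt_i\delta_{\omega_i}$ with $k$ distinct points $\omega_i\in S^2$ and $t_i>0$. It has dimension $3k-1$. Let $\mathcal P\subset\mathcal B$ be the submanifold on which all the points have the same latitude. It has dimension $2k$.

Put $\sigma(p)=\min_{i\ne j}|\omega_i-\omega_j|$. Suppose that all $t_i>1/(2k)$ and $r\sigma(p)\ge d$. Let $U(p,r)$ be the function of section I.3 with $x_i=r\omega_i$ and $\ell=\sqrt{r\sigma(p)}$. It is supported in $\{|x|\ge r/2\}$.

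Since $k\le2(r\sigma)^{1/5}$, the last term of (5) is at most $Ce^{-\kappa(r\sigma)^{3/10}/2}$. Half of the Coulomb term in (5) is at least $(r\sigma)^{-7/5}/64$, so it absorbs this error when $R$ is large. Hence

$$\mathcal E_\mu(U(p,r))\le e_k-\frac{2|I|}k\sum_i\Big(t_i-\frac1k\Big)^2-\frac1{16k^2r}\sum_{i<j}\frac1{|\omega_i-\omega_j|}+\frac12\bar V_\mu(r/2).\tag{13}$$

In particular,

$$\mathcal E_\mu(U(p,r))\le e_k-4\delta+\tfrac12\bar V_\mu(r/2)\quad\text{if }\ \min t_i\le\tfrac3{4k}\ \text{ or }\ r\sigma(p)\le2d .\tag{14}$$

Now let $p\in\mathcal P$, and number its points in cyclic order. Then $\sum_i|\omega_i-\omega_{i+l}|\le2\pi l$. By the Cauchy–Schwarz inequality,
$$\sum_{i<j}\frac1{|\omega_i-\omega_j|}\ge\frac12\sum_{l=1}^{k-1}\frac{k^2}{2\pi l}\ge\frac{k^2\log k}{4\pi}.$$
At $r=R$, the Coulomb gain in (13) is therefore at least $\log R/(640\pi R)$. This exceeds $\frac12\bar V(R/2)$, so

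$$\mathcal E_1(U(p,R))<e_k\quad\text{for all admissible }p\in\mathcal P .\tag{15}$$

*Step 2: A cycle that meets $\mathcal P$ exactly once.* Define families of finite subsets of the plane by $\mathcal T_0=\{\{0\}\}$ and
$$\mathcal T_{l+1}=\big\{(e+\tfrac14P)\cup(-e+\tfrac14P'):\ e\in S^1,\ P,P'\in\mathcal T_l\big\}.$$
Each set in $\mathcal T_l$ has $2^l$ points, has barycentre $0$, and lies in the disc of radius $4/3$. The two halves have diameter less than $2/3$ and are more than $4/3$ apart. So the set determines $(e,P,P')$ smoothly, up to the free involution $(e,P,P')\mapsto(-e,P',P)$. Hence $\mathcal T_l$ is a closed submanifold, of dimension $2^l-1$, of the space of $2^l$-point sets.

Take $2^l=k$. Use longitude and latitude as coordinates on $S^2$, and give all the points weight $1/k$. We obtain a closed submanifold $\mathcal T\subset\mathcal B$ of codimension $2k$.

If all the points of a set in $\mathcal T$ lie on a horizontal line, then so do the barycentres $\pm e$. By induction, $\mathcal T\cap\mathcal P$ is a single point $p_*$.

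The intersection is transversal. A vector tangent to both manifolds gives all the points the same vertical velocity. This velocity is zero because the barycentre is fixed. Averaging over one half gives $\dot e=0$, and we conclude by induction.

*Step 3: A projection onto $\mathcal B$.* Choose $\alpha>0$ with $\sigma\ge20\alpha$ on $\mathcal T$, and put $\eta=\alpha/(10k)$. Let $\mathcal O$ and $\bar{\mathcal O}$ be the sets of probability measures at distance $<\eta$ and $\le\eta$ from $\mathcal T$.

For $\nu\in\bar{\mathcal O}$, consider the function
$$\omega\longmapsto\Big(\int\big(1-|\omega-\omega'|/\alpha\big)_+\,d\nu(\omega')-\frac1{2k}\Big)_+ .$$
Let $P\in\mathcal T$ be within $\eta$ of $\nu$. The function is positive at the points of $P$, and vanishes outside the caps of radius $\alpha$ about them. Its support thus falls into $k$ well-separated clusters, which do not depend on the choice of $P$. Let $\omega_i\in S^2$ be the direction of its barycentre on the $i$-th cluster.

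Let $\xi$ be continuous with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ beyond $3$. Set
$$m_i=\int\xi(|\omega-\omega_i|/\alpha)\,d\nu,\qquad t_i=m_i+\frac1k\Big(1-\sum_lm_l\Big),\qquad\Pi(\nu)=\sum t_i\delta_{\omega_i}.$$
The map $\Pi:\bar{\mathcal O}\to\mathcal B$ is continuous. It has two further properties.

(P1) Suppose $\nu=\sum_{i=1}^kt_i\varsigma_i\in\bar{\mathcal O}$. Suppose each $\varsigma_i$ is a probability measure, invariant under rotations about $\omega_i$ and carried by the cap of radius $\eta$ about $\omega_i$. Then $\Pi(\nu)=\sum t_i\delta_{\omega_i}$.

Indeed, each point of $P$ is within $\alpha/2$ of exactly one $\omega_i$. The function above is then rotationally symmetric about $\omega_i$ on the corresponding cluster.

(P2) On the compact set $\mathcal Z=\Pi^{-1}(\mathcal T)$ we have $\Gamma\ge e_k$, and the inequality is strict on $\mathcal Z\setminus\mathcal O$.

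Indeed, an atom within $2\alpha$ of some $\omega_i$ has mass at most $m_i\le1/k$. Any other atom is at distance more than $\alpha$ from $P$, so its mass is at most $\eta/\alpha<1/k$. Hence $\Gamma(\nu)\ge I/k^2$. Equality forces $\nu$ to consist of $k$ equal atoms. Then $\nu=\Pi(\nu)\in\mathcal T\subset\mathcal O$ by (P1).

Let
$$Z=\{u\in K^+:\nu_u\in\mathcal Z\},\qquad W=\{u\in K^+:\nu_u\in\mathcal O\}.$$
The set $Z$ is closed and $W$ is open. By (P2), Lemma IV.1 and compactness, there are $\mu_1\in(0,1)$ and $\delta_1\in(0,\delta]$ such that

$$Z\cap X_{\mu_1}^{e_k-2\delta}=\emptyset,\qquad Z\cap X_{\mu_1}^{e_k+\delta_1}\subset W .\tag{16}$$

*Step 4: The class.* Choose $R'\ge R$ so large that:

- $\bar V_\mu(R'/2)<\delta_1$ for all $\mu\in[\mu_1,1]$;
- $R'\sigma(p_*)\ge2d$;
- the bumps of $U(p,R')$ have angular radius less than $\eta$.

The last condition can be met because $\ell\le\sqrt{2R'}$. Put
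$$\mathcal D=\{p\in\mathcal P:\min t_i>\tfrac1{2k},\ R'\sigma(p)>d\},\qquad\mathcal C=\{p\in\mathcal P:\min t_i\ge\tfrac3{4k},\ R'\sigma(p)\ge2d\}.$$
Then $\mathcal D$ is a $2k$-manifold without boundary, and $\mathcal C\subset\mathcal D$ is compact. Let $[\mathcal D]\in H_{2k}(\mathcal D,\mathcal D\setminus\mathcal C)$ be the fundamental class.

By (13) and (14), for every $\mu\in[\mu_1,1]$ the map $F=U(\cdot,R')$ is a map of pairs
$$F:(\mathcal D,\mathcal D\setminus\mathcal C)\to(X_\mu^{e_k+\delta_1},X_\mu^{e_k-2\delta}).$$
Let $z_\mu=F_*[\mathcal D]$. By Lemma I.2 and (12), $z_\mu$ vanishes if and only if its image in $H_{2k}(X_\mu^{e_{k+1}},X_\mu^{e_k})$ vanishes.

*We have $z_1=0$.* Consider the homotopy
$$p\mapsto U\big(p,\max(s,d/\sigma(p))\big),$$
with $s$ decreasing from $R'$ to $R$. By (12) and (13), it stays in $X_1^{e_{k+1}}$. By (14), it keeps $\mathcal D\setminus\mathcal C$ in $X_1^{e_k}$. At $s=R$, either the radius is $R$ or the least distance between the centres is $d$. By (15) or (14), the final map takes values in $X_1^{e_k}$.

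*We have $z_{\mu_1}\ne0$.* Write $X=X_{\mu_1}^{e_k+\delta_1}$. By (16), excision and the map $u\mapsto\Pi(\nu_u)$ give homomorphisms
$$H_{2k}(X,X_{\mu_1}^{e_k-2\delta})\to H_{2k}(X,X\setminus Z)\cong H_{2k}\big(X\cap W,(X\cap W)\setminus Z\big)\to H_{2k}(\mathcal B,\mathcal B\setminus\mathcal T).$$
By (P1), $\Pi(\nu_{F(p)})=p$ whenever the left side is defined, and this is so near $p_*$. Hence $F^{-1}(Z)=\{p_*\}$. The image of $z_{\mu_1}$ is therefore the class of a small $2k$-disc that meets $\mathcal T$ once, transversally. The Thom class of $\mathcal T$ takes the value one on it.

*Step 5: Continuation in the mass.* The map $\mu\mapsto V_\mu$ is continuous in $L^p+L^q$. The sets $X^0_\mu$ are uniformly bounded, since $V\ge0$. So there is $\tau>0$ such that, for $\mu,\mu'\in[\mu_1,1]$ with $|\mu-\mu'|\le\tau$, we have $|\mathcal E_\mu-\mathcal E_{\mu'}|<\delta$ on $X_\mu^0$. Then
$$(X_\mu^{e_k+\delta_1},X_\mu^{e_k-2\delta})\subset(X_{\mu'}^{e_{k+1}},X_{\mu'}^{e_k}),$$
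so $z_\mu=0$ implies $z_{\mu'}=0$. Finitely many steps lead from $z_1=0$ to $z_{\mu_1}=0$, a contradiction. ∎

### IV.3. Proof of Theorem IV.2.

Take $\lambda=1$. Let $\mathcal H_n$ be the space of $H^1$ functions of the form $e^{in\varphi}w(r,x_3)$. On this space,

$$\int|u|^2/|x|^2\le n^{-2}\|\nabla u\|_2^2 .\tag{17}$$

Let $J_n$ be the infimum of $\mathcal E^\infty$ on $\mathcal H_n$ at mass one. By Steiner symmetrization of $|w|$ in $x_3$, this infimum may be taken over functions that are even in $x_3$. Let $J_n^V$ be the infimum of $\mathcal E$ over the same even functions.

*Step 1: For large $n$, $J_n^V\le\frac12J_n<0$.* Take a smooth bump of mass one on the torus of radius $R$ and thickness $\sqrt R$. It has
$$\|\nabla u\|_2^2\le C/R+Cn^2/R^2,\qquad D(u)\ge c\log R/R .$$
Choose $R=Mn^2/\log n$, with $M$ a large fixed constant. Then $J_n\le-c'\log R/R$.

Now take an even $u\in\mathcal H_n$ of mass one with $\mathcal E^\infty(u)\le\frac34J_n$. After optimizing over dilations, $\|\nabla u\|_2^2=-2\mathcal E^\infty(u)\le2|J_n|$.

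For every $\varepsilon>0$, the hypothesis on $V^+$ gives
$$V\le\varepsilon\Big(\frac{\log R}R+\frac{R\log R}{|x|^2}\Big)+\frac{C_\varepsilon}{|x|^2}+V',\qquad\|V'\|_{3/2}\le\varepsilon ,$$
with $C_\varepsilon$ independent of $n$. Since $R\log R\le3Mn^2$, (17) and Sobolev's inequality yield
$$\int V|u|^2\le(C\varepsilon+2C_\varepsilon n^{-2})|J_n| .$$
This proves the claim.

*Step 2: Compactness.* Let $u_j\rightharpoonup u$ be a minimizing sequence for $J_n^V$. Put $r_j=u_j-u$ and $\beta=1-\|u\|_2^2$. By the Brezis–Lieb lemma and its Coulomb analogue [18],
$$J_n^V=\mathcal E(u)+\lim\mathcal E^\infty(r_j).$$
Homogeneity gives $\mathcal E(u)\ge(1-\beta)J_n^V$.

By axial symmetry, $r_j\to0$ in $L^{12/5}$ on every slab $\{|x_3|\le2L\}$ [20]. Cut $r_j$ into two mirror-image pieces supported in $\{\pm x_3\ge L\}$. The error in the lower bound for the energy is $O(1/L)+o(1)$. Each piece lies in $\mathcal H_n$ and has mass at most $\beta/2+o(1)$. Letting $L\to\infty$, we find
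$$\lim\mathcal E^\infty(r_j)\ge2(\beta/2)^3J_n .$$
Hence $\beta J_n^V\ge\frac14\beta^3J_n$. By Step 1 this forces $\beta=0$, and $u$ is a minimizer.

By symmetric criticality, $u$ solves (3), with $\theta=\frac12D(u)-2\mathcal E(u)>0$. ∎
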